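# On the Learnability of Hierarchical Robust Satisficing Models from Small Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical robust satisficing protects a model against shifts in the proportions of groups and against shifts inside groups, with separate fragilities $\lambda_1$ and $\lambda_2$. Its applications often have many groups and few samples in each. We determine when the model can be learned from such data, for fixed fragilities and bounded convex Lipschitz losses.

Our main theorem classifies all pairs of law-invariant convex risk measures whose composition can be minimized from $k$ samples per group, uniformly over distributions and in every fixed dimension. If both levels use the same nontrivial $\phi$-divergence, this is possible exactly when the divergence is Kullback–Leibler (KL) and $\lambda_2/\lambda_1\in\{1,\dots,k\}$. It is impossible for every nontrivial law-invariant ambiguity set over groups.

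For the KL model with a non-integer ratio, we find the order in $k$ of the error that remains with infinitely many groups. When only group proportions shift, we find the full dimension-free minimax rate. For the KL model with $\lambda_1\ne\lambda_2$ and i.i.d. data from $K$ groups, a fixed small accuracy takes $\Theta(K/\log K)$ samples. This drops to $\Theta(K^{1-1/p})$ if the group frequencies are known and $p=\lambda_2/\lambda_1\ge2$ is an integer.

## 1 Introduction

A model trained by empirical risk minimization can fail when the test distribution differs from the training distribution. Distributionally robust optimization (DRO) responds by minimizing the worst loss over an ambiguity set. Robust satisficing (RS) [19] sets a target instead, and allows the loss to exceed it only in proportion to the size of the shift. The constant of proportionality is called the fragility.

Yan, Zhou and Guo [27] developed the KL version of this model, KL-RS, for general losses. Its feasibility problem is an ordinary expectation, so it has unbiased stochastic gradients. They also proposed a hierarchical model for data that come in groups, such as classes, tasks or subpopulations. There the expectations are nested, their gradient estimator is biased, and no statistical guarantee is given. They name general $\phi$-divergences and the use of the hierarchical structure as open directions. They also observe that a class with only five samples may need a different treatment.

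These issues lead to one question: **which forms of hierarchical robustness can be learned when groups are small?** A small group with a high observed loss may be a hard group or an unlucky sample from an easy one. A hierarchical model treats these two cases differently, and adding more groups need not tell them apart. We answer the question for all law-invariant convex models. The answer singles out the KL divergence.

### 1.1 Contribution

All results concern fixed fragilities and bounded convex Lipschitz losses.

(*i*). We give a necessary and sufficient condition for a hierarchical model to be learnable from $k$ samples per group (Theorem 3.1). With a common nontrivial $\phi$-divergence, the learnable models are the KL models with $\lambda_2/\lambda_1\in\{1,\dots,k\}$. No fixed $k$ suffices for a nontrivial law-invariant DRO model over groups. The same is true of every nontrivial model that guards against group shift alone (Corollary 3.2).

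(*ii*). We quantify the cost of small groups for the KL model with losses in $[0,B]$ (Theorem 3.3). With $m$ groups of size $k$, the Group KL-RS model of [27] has dimension-free minimax excess risk of order
$$m^{-1/2}+(B/4\lambda_1)^{2k}/(k!)^2 .$$
For a non-integer ratio $p=\lambda_2/\lambda_1$, the error that remains as $m\to\infty$ has order $k^{-2p}\tanh^{2k}(B/4\lambda_2)$. A single-pass gradient method attains both. The constants depend on $B,\lambda_1,\lambda_2$.

(*iii*). For i.i.d. data from $K$ groups and a fixed small accuracy, we show that the KL model can be learned from fewer samples than there are groups (Theorem 3.4). The order is $K/\log K$ when $\lambda_1\neq\lambda_2$. It is $K^{1-1/p}$ for known frequencies and integer $p\ge2$.

### 1.2 Related Work

Statistical guarantees for single-level RS appear in [17, 18], and for single-level divergence DRO in [14, 16]. In particular, Li [16] shows that distribution-free estimation needs a superlinear divergence. One step of our proof meets the same obstruction. Two-level entropic objectives also occur in robust control [8] and tilted learning [15]. Duchi, Hashimoto and Namkoong [5] treat shifts of a marginal distribution, using smoothness of the conditional risk. Minimizing the worst of $K$ group risks takes $\Omega(K)$ samples [21].

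In conditional stochastic optimization, the guarantee for the method of [11], which [27] adapts, has a bias term of order $1/k$ for smooth outer functions. Extrapolation improves this to higher fixed powers of $1/k$ [9]. Multilevel estimators [10] occasionally draw large samples from one group, and the entropic method of [25] revisits a finite set of groups. These results do not say what an arbitrary learner can do with groups of bounded size.

The case $k=1$ of our classification is essentially the Kupper–Schachermayer characterization of the entropic risk [13]; see also [3]. The classification for general $k$ is, to our knowledge, new. Halevy and Feltkamp [7] observed that bundling several draws from one unknown distribution produces ambiguity aversion. Identity (4) below is an instance of their idea.

Our quantitative proofs use polynomial approximation and moment matching, as developed for estimating properties of distributions [20, 23, 24, 26]. The order $K/\log K$ is familiar from entropy and support size [24, 26]. The special role of integers and the exponent $1-1/p$ are familiar from Rényi entropy [1]. Those works concern estimation, whereas our bounds concern the excess risk of a learned decision.

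## 2 Preliminaries

**Notation.** We write $[k]=\{1,\dots,k\}$, $\mathcal P(S)$ for the probability laws on $S$, and $\delta_x$ for a point mass. The relation $a\asymp b$ means that $a/b$ lies between two positive constants. The Chebyshev polynomials are $T_n(\cos a)=\cos na$.

**Risk measures.** A *risk measure* is a monotone, convex, law-invariant functional $\rho$ of bounded random variables on an atomless space, with $\rho(0)=0$ and $\rho(X+c)=\rho(X)+c$. We also write $\rho(\nu)$ when $X\sim\nu$. Every risk measure is 1-Lipschitz in the supremum norm and satisfies $\rho(\mathbb E[X\mid\mathcal G])\le\rho(X)$; see [6, Corollary 4.65] and [12]. It is *coherent* if $\rho(cX)=c\rho(X)$ for $c>0$. The worst-case expectation over a law-invariant ambiguity set, such as a divergence ball, is coherent. We call a model of shift *trivial* if its risk measure is the mean.

**Divergence penalties.** Let $\psi:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous with $\psi(1)=0$. Put $D_\psi(\mathbb Q\|\mathbb P)=\mathbb E_{\mathbb P}\psi(d\mathbb Q/d\mathbb P)$, and let $u=\psi^*$ be the convex conjugate. Then $u(0)=0$ and $u(x)\ge x$. By duality [4],
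$$\rho_\psi(X):=\sup_{\mathbb Q\ll\mathbb P}\{\mathbb E_{\mathbb Q}X-D_\psi(\mathbb Q\|\mathbb P)\}=\inf_{\eta\in\mathbb R}\{\eta+\mathbb Eu(X-\eta)\}.\tag{1}$$
The KL divergence has $\phi_{KL}(x)=x\log x-x+1$. For $\psi=\lambda\phi_{KL}$ we get $u(x)=\lambda(e^{x/\lambda}-1)$ and $\rho_\psi(X)=\lambda\log\mathbb Ee^{X/\lambda}$.

**Hierarchical robust satisficing.** Let $\mathbb P$ be the true joint law of a group $g$ and an observation $z$. For a loss $l$ and a target $\tau$, the hierarchical constraint is
$$\mathbb E_{\mathbb Q}\,l(\theta,z)\le\tau+D_{\psi_1}(\mathbb Q_g\|\mathbb P_g)+\mathbb E_{\mathbb Q_g}D_{\psi_2}(\mathbb Q_{z|g}\|\mathbb P_{z|g})\qquad\forall\,\mathbb Q\ll\mathbb P .$$
Maximizing over the conditional laws and then over the marginal turns it into $R(\theta)\le\tau$, where
$$r_g(\theta)=\rho_2\big(\text{law of }l(\theta,z)\text{ given }g\big),\qquad R(\theta)=\rho_1\big(\text{law of }r_g(\theta)\big),\tag{2}$$
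and $\rho_i=\rho_{\psi_i}$. Minimizing $R$ is therefore the feasibility problem for given penalties. We study (2) for arbitrary risk measures $\rho_1,\rho_2$.

**Admissible losses.** Fix $B>0$. A pair $(\Theta,l)$ is *admissible* if $\Theta\subset\mathbb R^d$ is compact and convex with diameter $D$, and $l$ is convex in $\theta$ with values in $[0,B]$. We also require a measurable subgradient $\partial l$ of norm at most $G$, where $GD\le2B$. Then $R$ is convex and $G$-Lipschitz.

## 3 Learnability of the Hierarchical Model

### 3.1 Problem Formulation and Guarantees

The learner knows $\Theta,l,\rho_1,\rho_2$. It receives $m$ independent tuples $(z_1,\dots,z_k)$, each consisting of $k$ conditionally independent observations from a random group. Its minimax excess risk is
$$\mathcal E_d(m,k)=\sup_{(\Theta,l)}\ \inf_{\hat\theta}\ \sup_{\mathbb P}\ \Big(\mathbb ER(\hat\theta)-\min_\Theta R\Big),\qquad \mathcal E(m,k)=\sup_d\mathcal E_d(m,k),$$
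where the first supremum runs over admissible pairs in dimension $d$. We call $(\rho_1,\rho_2)$ **$k$-learnable** if $\mathcal E_d(m,k)\to0$ as $m\to\infty$, for every $d$ and $B$.

**Theorem 3.1.** *A pair of risk measures $(\rho_1,\rho_2)$ is $k$-learnable if and only if there is a set of functions*
$$\mathcal U=\{x\}\qquad\text{or}\qquad\mathcal U=\{e^{jx/\kappa}:j\in I\}\quad(\kappa>0,\ \emptyset\ne I\subset[k])$$
*with the following two properties.*

*(a) $\rho_1(\nu)$ is a function of the moments $(\int v\,d\nu)_{v\in\mathcal U}$. This function is continuous when $\nu$ ranges over the laws on any bounded interval.*

*(b) For every $v\in\mathcal U$ and every finite $S\subset\mathbb R$, the function $\mu\mapsto v(\rho_2(\mu))$ on $\mathcal P(S)$ is a polynomial of degree at most $k$ in the weights of $\mu$.*

The theorem assumes no smoothness or parametric form. For the models used in practice, its condition becomes explicit.

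**Corollary 3.2.** *Suppose that $\rho_1$ is not the mean.*

*(i) If $\rho_1$ is coherent, or if $\rho_2$ is the mean, then the pair is not $k$-learnable for any $k$.*

*(ii) If $\rho_i=\rho_{\psi_i}$, then the pair is $k$-learnable if and only if $\psi_2=\lambda\phi_{KL}$ for some $\lambda\in(0,\infty)$ and $\psi_1^*(x)$ is a polynomial of degree at most $k$ in $e^{x/\lambda}$.*

*(iii) If $\psi_i=\lambda_i\phi$ with $\lambda_1,\lambda_2\in(0,\infty)$, then the pair is $k$-learnable if and only if*
$$\phi\text{ is a positive multiple of }\phi_{KL}\qquad\text{and}\qquad\lambda_2/\lambda_1\in\{1,\dots,k\}.$$

Part (i) gives a statistical reason to use both levels of the model. With bounded group size, protection against group shift can be learned only together with protection against shift inside the groups. Part (iii) shows that no other divergence can replace KL at both levels. All the negative statements hold already for one-dimensional linear losses. Proofs are in Appendix A.

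### 3.2 Hierarchical KL-RS

From now on $\psi_i=\lambda_i\phi_{KL}$, with $0<\lambda_1<\infty$ and $0<\lambda_2\le\infty$. Put $p=\lambda_2/\lambda_1$. For finite $\lambda_2$,
$$e^{R(\theta)/\lambda_1}=\mathbb E_g\Big[\big(\mathbb E[e^{l(\theta,z)/\lambda_2}\mid g]\big)^p\Big].\tag{3}$$
The value $\lambda_2=\infty$ means that $\rho_2$ is the mean. This is the Group KL-RS model of [27].

**Analytical interpretation.** If $p$ is an integer, the power in (3) is the expectation of a product over $p$ observations from one group:
$$R(\theta)=\lambda_1\log\mathbb E\exp\Big(\frac1{\lambda_1}\cdot\frac1p\sum_{i=1}^pl(\theta,z_i)\Big).\tag{4}$$
Thus replacing each group mean in Group KL-RS by an average of $k$ samples gives exactly the hierarchical model with $\lambda_2=k\lambda_1$. The bias of the small batch acts as protection against conditional shift.

**Finite-sample guarantee.** The next theorem measures what is lost at non-integer and infinite ratios.

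**Theorem 3.3.** *The following hold for all $m,k\ge1$, with constants depending only on $B,\lambda_1,\lambda_2$.*

*(a) If $p\in[k]$, then $\mathcal E(m,k)\asymp m^{-1/2}$.*

*(b) If $\lambda_2=\infty$, then*
$$\mathcal E(m,k)\asymp\frac1{\sqrt m}+\frac{1}{(k!)^2}\Big(\frac B{4\lambda_1}\Big)^{2k}.$$

*(c) Let $p$ be finite and not an integer, and put $\zeta=\tanh\big(B/(4\lambda_2)\big)$. Then*
$$\lim_{m\to\infty}\mathcal E(m,k)\asymp k^{-2p}\zeta^{2k},\qquad c\big(m^{-1/2}+k^{-2p}\zeta^{2k}\big)\le\mathcal E(m,k)\le C\big(m^{-1/2}+e^{-ck}\big).$$
*If $\zeta<\sqrt2-1$, the lower bound is tight for all $m$ and $k$.*

Consequently, the group size needed for the rate $m^{-1/2}$ is $p$ for an integer ratio and of order $\log m$ for a non-integer ratio. For Group KL-RS it is $(1+o(1))\log m/(4\log\log m)$.

### 3.3 Long-Tailed Data

In long-tailed learning the group sizes are random. Suppose that the learner observes $N$ i.i.d. pairs $(g,z)$, where $g\in[K]$ has arbitrary frequencies $\pi_g$. Let $N(K,\varepsilon)$ be the least $N$ for which the minimax excess risk is at most $\varepsilon$ in every dimension. Define $N_{\rm known}(K,\varepsilon)$ in the same way for a learner that is given $\pi$.

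If $\lambda_1=\lambda_2$, both quantities are bounded independently of $K$, by Theorem 3.3(a) with $k=1$.

**Theorem 3.4.** *Let $\lambda_2\ne\lambda_1$, with $\lambda_2=\infty$ allowed. There is $\varepsilon_0=\varepsilon_0(B,\lambda_1,\lambda_2)>0$ such that, for each fixed $\varepsilon\in(0,\varepsilon_0]$, as $K\to\infty$,*
$$N(K,\varepsilon)\asymp K/\log K .$$
*If $p\ge2$ is an integer, then also*
$$N_{\rm known}(K,\varepsilon)\asymp K^{1-1/p}.$$
*The constants depend on $B,\lambda_1,\lambda_2$ and $\varepsilon$.*

For example, with balanced classes and $\lambda_2=2\lambda_1$, order $\sqrt K$ samples suffice, although almost no class is observed.

## 4 Numerical Approaches

### 4.1 The Algorithm for Groups of Equal Size

Let $Y:[0,B]\to[-1,1]$ be the increasing bijection that is affine in $e^{x/\lambda_2}$, or affine in $x$ if $\lambda_2=\infty$. Then
$$Y(r_g(\theta))=\mathbb E[Y(l(\theta,z))\mid g].$$
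Define $H$ on $[-1,1]$ by $H(Y(r))=e^{r/\lambda_1-r/\lambda_2}$.

A bounded function $A$ on $[-1,1]^{k-1}$ is a *$\delta$-accurate weight* if
$$|\mathbb EA(y_1,\dots,y_{k-1})-H(y)|\le\delta H(y)$$
whenever the $y_i$ are i.i.d. with mean $y$. We use $k-1$ observations of a group for the weight and the last one for the subgradient:
$$\Gamma(\theta)=A(y_1,\dots,y_{k-1})\,e^{l(\theta,z_k)/\lambda_2}\,\partial l(\theta,z_k),\qquad y_i=Y(l(\theta,z_i)).\tag{5}$$

Our main choice of $A$ comes from the Chebyshev expansion $H=\sum_{n\ge0} h_nT_n$:
$$A=\sum_{n<k}h_nt_n,\qquad t_0=1,\quad t_1=y_1,\quad t_n=2y_nt_{n-1}-t_{n-2}.\tag{6}$$
It takes $O(k)$ operations. By induction, $\mathbb Et_n=T_n(y)$ and $|t_n|\le(1+\sqrt2)^n$.

> **Algorithm 1: Polynomially weighted subgradient descent**
>
> **Input:** $\theta_1\in\Theta$, a number of steps $T$, and a bound $\sigma^2$ on the second moment of the directions.
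>
> For $t=1,\dots,T$, compute a direction $\Gamma_t$ at $\theta_t$ from fresh data, and let $\theta_{t+1}$ be the projection of $\theta_t-\frac{D}{\sigma\sqrt T}\Gamma_t$ onto $\Theta$.
>
> **Output:** $\bar\theta=\frac1T\sum_{t\le T}\theta_t$.

**Proposition 4.1.** *Let $A$ be $\delta$-accurate with $\delta\le1/2$. Suppose that, given the past, $\Gamma_t$ has second moment at most $\sigma^2$ and mean within distance $\xi$ of the mean of (5) at $\theta_t$. Then*
$$\mathbb ER(\bar\theta)-\min_\Theta R\le2\lambda_1\delta^2+D\xi+D\sigma/\sqrt T .$$

For groups of equal size we use (5) itself, with $T=m$ and $\xi=0$. The error of the weight enters the bound only through its square. This is what allows the algorithm to match the lower bounds.

### 4.2 The Algorithm for Long-Tailed Data

At each step, draw a $\mathrm{Poisson}(n)$ number of fresh pairs. The group counts $N_g$ are independent and $\mathrm{Poisson}(n\pi_g)$. For each group with $N_g\ge k$, compute (5) from its first $k$ observations and call the result $\Gamma^g$. Run Algorithm 1 with the direction
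$$\sum_g\omega_g(N_g)\,\Gamma^g,\qquad\text{where }\omega_g(j)=0\text{ for }j<k.\tag{7}$$

We need $\mathbb E\omega_g(N_g)\approx\pi_g$, even for groups that are unlikely to appear. For unknown frequencies we take $\omega_g(0)=0$ and
$$\omega_g(j)=\frac jn\,\Lambda(j-1),\qquad\Lambda(j)=\sum_{i=0}^k(-1)^i\binom ki\mathsf L_j(ix),\qquad x=\frac{\log K}{8k}.\tag{8}$$
Here $\mathsf L_j$ is the Laguerre polynomial of degree $j$. Since $\Lambda(j)$ is a $k$-th difference of this polynomial, it vanishes for $j<k$, as required.

## 5 Conclusion

We classified the law-invariant convex hierarchical models that can be learned from groups of bounded size. Among models built from one nontrivial $\phi$-divergence, only KL with an integer fragility ratio qualifies, and the group size bounds that ratio. For the KL model at non-integer and infinite ratios, the unavoidable error decays at least exponentially in the group size. A natural next question is how these limits change when groups have features that relate their distributions.

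## A Technical Results and Proofs

### A.1 From Values to Decisions

A *population* $\Pi$ is the law of the conditional distribution $\mu$ of a bounded real observation $z$ in a random group. Its *$k$-marginal* is $\int\mu^{\otimes k}d\Pi$, the law of one observed tuple. Its *value* is $\rho_1$ applied to the law of $\rho_2(\mu)$.

If $z\in[0,B]$, the *profile* $F(\theta)$ is the value after $z$ is multiplied by $\theta\in[0,1]$. A profile is convex, nondecreasing and $B$-Lipschitz, with $F(0)=0$.

For $c\in[0,B]$, the loss $c+\theta(z-c)$ on $\Theta=[0,1]$ is admissible. Its excess risk is
$$e_{F,c}(\theta)=F(\theta)-c\theta+F^*(c),\qquad F^*(c)=\max_{\theta\in[0,1]}\{c\theta-F(\theta)\}.$$

We use the standard *two-point bound*. Suppose that $e_{F,c}+e_{\tilde F,c}\ge\varepsilon$ on $[0,1]$, and that the two laws of the data are at total variation distance at most $\eta$. Then every learner has expected excess risk at least $\varepsilon(1-\eta)/2$ under one of them.

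**Lemma A.1.** *If two profiles satisfy $F(1)-\tilde F(1)=\Delta>0$, then there is $c\in[0,B]$ with $e_{F,c}+e_{\tilde F,c}\ge\Delta^2/(12B)$ on $[0,1]$.*

*Proof.* Put $\varepsilon=\Delta^2/(12B)$, $n=\lceil2B/\Delta\rceil\le3B/\Delta$, and $c_i=iB/n$. If the claim fails, each $c_i$ has a point $\theta_i$ at which both excess risks are less than $\varepsilon$. Then
$$F^*(c_{i+1})-F^*(c_i)>\theta_iB/n-\varepsilon,\qquad\tilde F^*(c_{i+1})-\tilde F^*(c_i)<\theta_{i+1}B/n+\varepsilon .$$
Every profile has $F^*(0)=0$ and $F^*(B)=B-F(1)$. Summing over $0\le i<n$ gives
$$\Delta=\tilde F^*(B)-F^*(B)<B/n+2n\varepsilon\le\Delta,$$
a contradiction. ∎

### A.2 Proof of Theorem 3.1

**Sufficiency.** Round the losses to a finite grid $S\subset[0,B]$ of mesh $\varepsilon$. This changes $R$ by at most $\varepsilon$. By (b), each $v\in\mathcal U$ has a function $f_v$ on $S^k$ such that $v(\rho_2(\mu))=\int f_v\,d\mu^{\otimes k}$ on $\mathcal P(S)$.

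For fixed $\theta$, the sample mean of $f_v$ therefore estimates the moment $\mathbb E\,v(r_g(\theta))$ of the rounded problem at rate $m^{-1/2}$, uniformly over $\mathbb P$. Project these estimates onto the compact set of moment vectors of laws on $[0,B]$, and apply the uniformly continuous function in (a). The result is within $2\varepsilon$ of $R(\theta)$ with probability tending uniformly to one.

Minimize this estimate over an $\varepsilon/G$-net of $\Theta$. The size of the net depends only on $d$ and $B/\varepsilon$. Hence $\limsup_m\mathcal E_d(m,k)\le5\varepsilon$ for every $\varepsilon>0$.

**Necessity.** Assume that the pair is $k$-learnable. Let $\mathcal D$ be the set of finitely supported laws on $\mathbb R$. We say that a law *charges* a finite set if it gives positive mass to each of its points.

*Step 1: identification and continuity.* Consider two populations on $[0,B]$ whose $k$-marginals are at total variation distance at most $1/(2m)$. By Lemma A.1 and the two-point bound, the difference $\Delta$ of their values satisfies $\Delta^2\le48B\,\mathcal E_1(m,k)$. The right side tends to zero. After translation, this applies on any bounded interval. So the value is a continuous function of the $k$-marginal.

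Apply this to populations in which all groups have the same law, and to populations in which every group is a point mass. It follows that $\rho_2$ and $\rho_1$ are continuous on $\mathcal P(S)$ for every finite $S$.

*Step 2: which functions of the group risk are visible.* Let $V$ be the space of all functions $v:\mathbb R\to\mathbb R$ with the polynomial property in (b). Let $\mathcal N$ be the space of finitely supported signed measures $\sigma$ on $\mathcal D$ with $\int\mu^{\otimes k}d\sigma=0$. The entries of $\mu^{\otimes k}$ span the polynomials of degree at most $k$ on $\mathcal P(S)$. Hence
$$v\in V\iff\int v(\rho_2(\mu))\,d\sigma(\mu)=0\quad\text{for all }\sigma\in\mathcal N.\tag{9}$$

The space $V$ is invariant under translations of the argument. For $a<b$, the map $q\mapsto\rho_2((1-q)\delta_a+q\delta_b)$ is a continuous surjection from $[0,1]$ onto $[a,b]$, and hence a quotient map. Its composition with any $v\in V$ is a polynomial of degree at most $k$. Thus every $v\in V$ is continuous, and the restrictions of $V$ to $[a,b]$ have dimension at most $k+1$. Since the interval is arbitrary, $\dim V\le k+1$.

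We use a classical theorem [2]. A finite-dimensional translation-invariant space of continuous complex functions on $\mathbb R$ is spanned by functions $x^ie^{ax}$, $0\le i<n_a$, for finitely many $a\in\mathbb C$. Apply it to the complexification of $V$. If only $a=0$ occurs, then $V$ consists of polynomials.

Otherwise put $r(q)=\rho_2((1-q)\delta_0+q\delta_1)$. For each exponent $a\ne0$ that occurs, $P_a(q)=e^{ar(q)}$ is a nonconstant polynomial of degree at most $k$, with no zero in $[0,1]$. Since $ar$ is a continuous logarithm of $P_a$, we have $r'=P_a'/(aP_a)$. So $r'$ extends to a rational function with real coefficients, and
$$\kappa:=\lim_{q\to\infty}q\,r'(q)=\deg(P_a)/a$$
is real, nonzero and independent of $a$. Every nonzero exponent therefore lies in $\{1/\kappa,\dots,k/\kappa\}$.

If a function $xe^{bx}$ also occurred, with $b=0$ allowed, then $r$ would be a quotient of two polynomials. The derivative of a rational function has no $1/q$ term in its expansion at infinity, which contradicts $\kappa\neq0$. We conclude that
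$$V\text{ consists of polynomials,}\qquad\text{or}\qquad V\subset\operatorname{span}\{e^{jx/\kappa}:0\le j\le k\}.\tag{10}$$

*Step 3: the moments that determine $\rho_1$.* Let $W$ be the set of finitely supported signed measures $s$ on $\mathbb R$, of total mass zero, such that $\rho_1(\nu)=\rho_1(\nu')$ whenever $\nu,\nu'\in\mathcal D$ and $\nu-\nu'\in\mathbb Rs$.

Membership in $W$ can be checked locally. Suppose that there is a finite $S\supset\operatorname{supp}s$ such that $t\mapsto\rho_1(\nu+ts)$ is constant near zero for every $\nu\in\mathcal D$ that charges $S$. We claim that $s\in W$. Given $\nu-\nu'\in\mathbb Rs$, mix both laws with a small weight of the uniform law on $S$. On the segment joining the two mixtures, $\rho_1$ is locally constant and hence constant. Now let the weight tend to zero and use Step 1.

This criterion shows that $W$ is a linear space, by taking $S$ to contain the supports of two given elements. The space $W$ is also translation invariant.

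Next, $W$ contains the image $s$ of any $\sigma\in\mathcal N$ under $\rho_2$. To see this, take $S=\rho_2(\operatorname{supp}\sigma)$. Any $\nu\in\mathcal D$ that charges $S$ is the image of a population $\Pi$ that charges $\operatorname{supp}\sigma$: split the mass of each $x\in S$ among its preimages in $\operatorname{supp}\sigma$, and use $\delta_x$ for $x\notin S$. For small $|t|$, $\Pi+t\sigma$ is a population with the same $k$-marginal. Step 1 gives $\rho_1(\nu+ts)=\rho_1(\nu)$.

Let $U$ be the space of all functions $v$ with $\int v\,ds=0$ for every $s\in W$. It is translation invariant, contains the constants, and lies in $V$ by (9). By linear duality, $W$ consists of all finitely supported signed measures that annihilate $U$. Hence laws in $\mathcal D$ with the same $U$-moments have the same risk $\rho_1$.

Since $\rho_1$ is not constant, $U$ contains a nonconstant function. By (10) and [2], either $U=\operatorname{span}\{1,x,\dots,x^n\}$, or $U$ is spanned by $1$ and some of the functions $e^{jx/\kappa}$, $j\in[k]$.

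*Step 4: excluding higher powers and negative exponents.* Suppose that $n\ge2$ in the first case, or that $\kappa<0$ in the second. Then $U$ has a basis $v_0=1,v_1,\dots,v_n$ such that, as $L\to\infty$,
$$v_n(-L)/L\to\infty,\qquad v_i(-L)/v_n(-L)\to0\quad(i<n).$$
Choose a finite set $S$ and signed measures $s_0,\dots,s_n$ on it with $\int v_i\,ds_j=\mathbf 1\{i=j\}$. Then $s_n$ has mass zero and $s_n\notin W$.

Let $\nu\in\mathcal D$ and $t>0$ be such that $\nu$ and $\nu+ts_n$ are both laws that charge $S$. Fix $x_0\in S$ and put
$$\nu_L=\nu+\frac{t}{v_n(-L)}(\delta_{-L}-\delta_{x_0}),\qquad \nu_L'=\nu+\sum_{i=0}^n\Big(\int v_i\,d(\nu_L-\nu)\Big)s_i .$$
For large $L$ these are laws with the same $U$-moments. Also $\nu'_L\to\nu+ts_n$ on a fixed finite set. Therefore $\rho_1(\nu_L)\to\rho_1(\nu+ts_n)$.

On the other hand, let $X\sim\nu$, and obtain $X_L\sim\nu_L$ by moving part of the event $\{X=x_0\}$ to $-L$. Monotonicity and conditioning on $X$ give
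$$\rho_1(\nu)\ge\rho_1(\nu_L)\ge\rho_1(\mathbb E[X_L\mid X])\ge\rho_1(\nu)-\frac{t\,(L+x_0)}{v_n(-L)\,\nu(\{x_0\})}.$$
The last fraction tends to zero, so $\rho_1(\nu+ts_n)=\rho_1(\nu)$. Starting from $\nu-ts_n$ handles small negative steps. The criterion of Step 3 now gives $s_n\in W$, a contradiction.

Thus $U$ is spanned by $1$ and a set $\mathcal U$ of one of the two stated forms. Property (b) holds because $U\subset V$.

*Step 5: general laws.* Partition a compact interval into short cells. In each cell, Carathéodory's theorem lets us replace the conditional law of $\nu$ by a finitely supported law with the same $U$-moments. This changes $\rho_1$ by at most the mesh. Hence the moments determine $\rho_1$ on all boundedly supported laws.

Rounding to a fine grid whose cut points are not atoms of the limit law, and using Step 1, shows that $\rho_1$ is weakly continuous on the laws on a compact interval. That space is compact, so the induced function of the moments is continuous. This proves (a). ∎

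### A.3 Proof of Corollary 3.2

Suppose that the pair is $k$-learnable, and keep $U$ and $W$ from A.2. If $U=\operatorname{span}\{1,x\}$, then $\rho_1(\nu)$ equals the risk of the point mass at the mean of $\nu$, so $\rho_1$ is the mean. Therefore $U$ is of exponential type.

**(i).** If $\rho_1$ is coherent, then $W$ and $U$ are invariant under positive dilations. No finite-dimensional space containing a nonconstant exponential has this property. If $\rho_2$ is the mean, then (b) makes $e^{jq/\kappa}$ a polynomial in $q$ for some $j\geq1$, which is false.

**(ii).** We first record some facts about a measure $\rho_\psi$ that is not the mean and is continuous on each $\mathcal P(S)$. By (i) and Step 1, they apply at both levels.

If $u(x)=x$ on $(-\infty,0]$ or on $[0,\infty)$, then (1) gives the mean. So neither holds. In particular, the convex function $\eta+u(-\eta)$ is nondecreasing on $[0,\infty)$ and eventually positive.

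If $u=\infty$ on some interval $(b,\infty)$, then for large $x$ and all $q\in(0,1/2]$, formula (1) gives
$$\rho_\psi((1-q)\delta_0+q\delta_x)\ge\tfrac12\inf_{\eta\ge x-b}\{\eta+u(-\eta)\}>0 .$$
This contradicts continuity at $q=0$. Thus $u$ is finite.

Choose subgradients $w(x)\in\partial u(x)$ with $w(0)=1$. The function $w-1$ takes both signs. Taking $\eta=0$ in (1), and checking its optimality condition, gives for $\nu\in\mathcal D$
$$\rho_\psi(\nu)\le\int u\,d\nu,\qquad\text{with equality if }\int w\,d\nu=1.\tag{11}$$

*The outer penalty.* Let $s\in W$. Since $w_1-1$ takes both signs, some $\nu\in\mathcal D$ charges $\operatorname{supp}s$ and has $\int w_1\,d\nu=1$. For small $t$ of either sign, (11) gives
$$\rho_1(\nu)=\rho_1(\nu+ts)\le\rho_1(\nu)+t\int u_1\,ds .$$
Hence $\int u_1\,ds=0$, and so $u_1\in U$.

*The inner penalty.* Suppose that $\mu\in\mathcal D$ has $\int w_2\,d\mu=1$. By (11),
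$$\rho_2((1-q)\delta_0+q\mu)=q\int u_2\,d\mu .$$
By (b), the exponential of a nonzero multiple of this expression is a polynomial in $q$. Therefore $\int u_2\,d\mu=0$.

Apply this to point masses where $w_2=1$, and to two-point laws on $x,x'$ with $w_2(x)<1<w_2(x')$. We obtain $u_2=\lambda(w_2-1)$ for a constant $\lambda$. It is positive, because $w_2(x')>1$ implies $u_2(x')\ge x'>0$.

Thus $w_2$ is continuous and $u_2'=1+u_2/\lambda$, with $u_2(0)=0$. It follows that $u_2(x)=\lambda(e^{x/\lambda}-1)$ and $\psi_2=\lambda\phi_{KL}$. Now $r(q)=\lambda\log(1+(e^{1/\lambda}-1)q)$, so $\kappa=\lambda$. Since $u_1\in U$, it has the stated form.

Conversely, for such penalties take $\mathcal U=\{e^{jx/\lambda}:j\in[k]\}$. Property (b) holds because $e^{j\rho_2(\mu)/\lambda}=(\int e^{x/\lambda}d\mu)^j$. Property (a) follows from (1), where $\eta$ may be restricted to a compact interval containing the support.

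**(iii).** By (ii), learnability forces $\phi=c\,\phi_{KL}$ for some $c>0$. In that case $u_1(x)=c\lambda_1(e^{x/(c\lambda_1)}-1)$. This is a polynomial of degree at most $k$ in $e^{x/(c\lambda_2)}$ exactly when $\lambda_2/\lambda_1\in[k]$. ∎

### A.4 Proof of Proposition 4.1

Let $\theta^*$ minimize $R$. The function $\Phi=e^{R/\lambda_1}$ is convex and at least one.

Fix $\theta$. Jensen's inequality under the tilted conditional law shows that
$$s_g=\mathbb E\big[e^{(l(\theta,z)-r_g(\theta))/\lambda_2}\,\partial l(\theta,z)\mid g\big]$$
is a subgradient of $r_g$ at $\theta$. By conditional independence,
$$\mathbb E[\Gamma(\theta)\mid g]=\alpha_g\,e^{r_g(\theta)/\lambda_1}s_g,\qquad|\alpha_g-1|\le\delta .$$

For $\alpha>0$ and real $x$ we have $e^x-\alpha x\ge\alpha-\alpha\log\alpha\ge1-(\alpha-1)^2$. Apply this with $\alpha=\alpha_g$ and $x=(r_g(\theta^*)-r_g(\theta))/\lambda_1$. Multiply by $e^{r_g(\theta)/\lambda_1}$ and average over $g$, to get
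$$(1-\delta^2)\Phi(\theta)\le\Phi(\theta^*)+\langle\mathbb E\Gamma(\theta),\theta-\theta^*\rangle/\lambda_1 .$$

Telescoping $\|\theta_t-\theta^*\|^2$ gives $\sum_t\mathbb E\langle\Gamma_t,\theta_t-\theta^*\rangle\le D\sigma\sqrt T$. Therefore
$$(1-\delta^2)\,\mathbb E\Phi(\bar\theta)\le\Phi(\theta^*)+D\big(\xi+\sigma/\sqrt T\big)/\lambda_1 .$$
Take logarithms, and use Jensen's inequality, $\Phi(\theta^*)\ge1$, and $-\log(1-\delta^2)\le2\delta^2$. ∎

### A.5 Proof of Theorem 3.3

**Chebyshev coefficients.** Write $[f]_n$ for the coefficient of $T_n$ in $f$, so that $h_n=[H]_n$. Define $\tilde H$ by $\tilde H(Y(r))=e^{r/\lambda_1}$.

If $\lambda_2=\infty$, then $H(y)=\tilde H(y)=e^{b(1+y)}$ with $b=B/(2\lambda_1)$. For $n\ge1$,
$$h_n=2e^b\sum_{j\ge0}\frac{(b/2)^{n+2j}}{j!\,(n+j)!}\asymp\frac{(b/2)^n}{n!}.$$

If $\lambda_2<\infty$ and $Y(r)=\cos a$, then $e^{r/\lambda_2}$ is a constant multiple of $|1+\zeta e^{ia}|^2$. The functions $H$ and $\tilde H$ are its powers $p-1$ and $p$. For non-integer $s>-1$, the coefficient of $\cos na$ in $|1+\zeta e^{ia}|^{2s}$ is
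$$2\zeta^n\sum_{j\ge0}\binom sj\binom s{n+j}\zeta^{2j}\ \sim\ 2(1-\zeta^2)^s\binom sn\zeta^n\qquad(n\to\infty).$$
This follows by dominated convergence, because $\binom s{n+j}/\binom sn$ tends to $(-1)^j$ and has modulus at most one for $n>s$. Also $|\binom sn|\asymp n^{-s-1}$. In case (c), we obtain $|h_n|\asymp n^{-p}\zeta^n$ for large $n$.

In cases (b) and (c), setting $\zeta=0$ in (b), we have
$$h_{n+1}/h_n\to-\zeta,\qquad[\tilde H]_{n+1}=O(|h_n|/n).\tag{12}$$

**Upper bounds.** We apply Proposition 4.1. Since $\mathcal E\le B$, in (b) and (c) it suffices to treat large $k$. The weight (6) satisfies
$$\delta\le C\sum_{n\ge k}|h_n|,\qquad D\sigma\le C\sum_{n<k}|h_n|(1+\sqrt2)^n .$$
In (a), $H$ is a polynomial of degree $p-1<k$. Thus $\delta=0$ and $D\sigma\le C$.

In (b) and (c), $\delta\le C|h_k|$ by (12). The sum bounding $D\sigma$ is uniformly bounded in (b), and in (c) when $\zeta<\sqrt2-1$. It is always finite for fixed $k$, which gives the upper bound as $m\to\infty$.

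For the remaining bound in (c), note that the Taylor series $H(y)=\sum b_ny^n$ has radius of convergence greater than one. The weight $A=\sum_{n<k}b_n\,y_1\cdots y_n$ is therefore uniformly bounded and $Ce^{-ck}$-accurate.

**The lower bound $m^{-1/2}$.** Take $d=2m$, $\Theta=[0,1]^d$, and an unknown vector $a\in\{0,1\}^d$. A group is a uniform index $i\in[d]$, and all its observations equal $(i,a_i)$. The loss $B|\theta_i-a_i|/\sqrt d$ is admissible, and $\min R=0$.

Under a uniform prior on $a$, each unobserved coordinate has expected loss $B/(2\sqrt d)$. At least half the coordinates are unobserved, and $R$ is at least the mean loss. Hence $\mathcal E(m,k)\ge B/(4\sqrt{2m})$.

**The lower bound $h_k^2$.** Since $\mathcal E$ is nonincreasing in $k$, we may again take $k$ large. Define two populations $\Pi_\pm$ as follows. Draw $y$ from the density
$$\frac{1\pm T_{k+1}(y)}{\pi\sqrt{1-y^2}}\qquad\text{on }(-1,1).\tag{13}$$
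Given $y$, let $z=B$ with probability $q=(1+y)/2$, and $z=0$ otherwise. By orthogonality, the two $k$-marginals agree, and $\mathbb E_+f-\mathbb E_-f=[f]_{k+1}$ for continuous $f$.

Let $F_\pm$ be the profiles. At $\theta=1$ the group risk $r$ satisfies $Y(r)=y$. Differentiation gives
$$F_\pm'(1)=Be^{B/\lambda_2}\,\frac{\mathbb E_\pm[qH]}{\mathbb E_\pm\tilde H}.$$
By (12),
$$[qH]_{k+1}=\tfrac14(h_k+2h_{k+1}+h_{k+2})\sim\tfrac14(1-\zeta)^2h_k .$$
The two denominators lie in $[1,e^{B/\lambda_1}]$ and differ by $O(|h_k|/k)$. Thus $\gamma:=|F_+'(1)-F_-'(1)|\asymp|h_k|$.

We next bound the curvature. Let $\mathbb Q$ be the law of the group tilted by $e^{r(\theta)/\lambda_1}$. Then
$$F_\pm''(\theta)=\operatorname{Var}_{\mathbb Q}(r'(\theta))/\lambda_1+\mathbb E_{\mathbb Q}\,r''(\theta),\qquad r'(\theta)=\frac{Bq\,e^{\theta B/\lambda_2}}{1-q+q\,e^{\theta B/\lambda_2}} .$$
The density of $\mathbb Q$ and the derivative of $r'$ in $q$ are bounded below. Also $r''\ge0$, and $\operatorname{Var}_\pm(q)=1/8$ for $k\ge2$. Hence $0<\alpha_0\le F_\pm''\le\alpha_1$, with constants independent of $k$. For large $k$ we have $\gamma\le\alpha_1$.

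Name the profiles $F,\tilde F$ so that $\tilde F'(1)=F'(1)+\gamma$, and set $c=F'(1)$. There are two cases.

- If $1-\theta\ge\gamma/(2\alpha_1)$, strong convexity gives $e_{F,c}(\theta)\ge\alpha_0\gamma^2/(8\alpha_1^2)$.
- Otherwise $\tilde F'(\theta)-c\ge\gamma/2$. A step of length $\gamma/(2\alpha_1)$ to the left shows that $e_{\tilde F,c}(\theta)\ge\gamma^2/(8\alpha_1)$.

The two laws of the data are identical. The two-point bound therefore gives a lower bound of order $h_k^2$ for every $m$. ∎

### A.6 Proof of Theorem 3.4: Upper Bounds

Fix $k$ and a bounded $\delta$-accurate weight with $\delta\le1/2$ and $2\lambda_1\delta^2\le\varepsilon/4$. These exist by A.5. For integer $p$ take $k=p$ and $\delta=0$. Let $\sigma_0$ bound the norm of (5), so that $D\sigma_0=O(1)$. Put
$$b=\sum_g|\mathbb E\omega_g(N_g)-\pi_g|,\qquad v=\sum_g\mathbb E\,\omega_g(N_g)^2 .$$
By independence of the groups, the direction (7) satisfies Proposition 4.1 with $\xi=\sigma_0b$ and second moment at most $\sigma_0^2((1+b)^2+v)$.

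It suffices to arrange $b\le b_0:=\varepsilon/(4D\sigma_0)$ and $v=O(1)$. Then a number of steps $T$ independent of $K$ gives error at most $3\varepsilon/4$. Stopping if more than $4BTn/\varepsilon$ samples are requested adds at most $\varepsilon/4$, by Markov's inequality. The total sample size is $O(n)$.

**Unknown frequencies.** We use three classical facts about $\mathsf L_j$ and the Bessel function $J_0$ [22]. For $x,t>0$,
$$\sum_{j\ge0}e^{-t}\frac{t^j}{j!}\mathsf L_j(x)=J_0(2\sqrt{xt}),\qquad \mathsf L_j(x)=\frac{e^x}{j!}\int_0^\infty e^{-s}s^jJ_0(2\sqrt{xs})\,ds,\qquad|J_0(2\sqrt t)|\le t^{-1/4}.$$

Use the weights (8), with $K$ large enough that $x\ge1$. They satisfy $\mathbb E\omega_g(N_g)=\pi_g\mathbb E\Lambda(N_g)$. Since $\mathsf L_j(0)=1$, the first and third facts give
$$b\le2^k\sum_g\pi_g\,(xn\pi_g)^{-1/4}\le2^k\big(K/(xn)\big)^{1/4}.$$
So $b\le b_0$ for $n=C_1K/\log K$ with a large constant $C_1$.

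The second and third facts give $|\Lambda(j)|\le1+Ce^{kx}(j+1)^{-1/4}$, and $e^{kx}=K^{1/8}$. With $S=\sum_gN_g\sim\mathrm{Poisson}(n)$, we obtain
$$v\le\frac{C}{n^2}\Big(\mathbb ES^2+K^{1/4}\,\mathbb ES^{3/2}\Big)=O\big(1+K^{1/4}n^{-1/2}\big)=O(1).$$

**Known frequencies.** Take $n=K^{1-1/p}$. Put $\omega_g=0$ if $\pi_g<b_0/K$. Otherwise put
$$\omega_g(j)=\pi_g\,\mathbf 1\{j\ge p\}/\Pr(N_g\ge p).$$
Then $b\le b_0$. Since $\Pr(N_g\ge p)\ge c\min\{1,(n\pi_g)^p\}$ and $p\ge2$,
$$v\le C\Big(1+n^{-p}\sum_{g:\,\pi_g\ge b_0/K}\pi_g^{2-p}\Big)=O\big(1+K^{p-1}n^{-p}\big)=O(1).\qquad∎$$

### A.7 Proof of Theorem 3.4: Lower Bounds

In each case we construct two priors on instances with $z\in\{0,B\}$ that have three properties.

1. Under each prior, the profile of the instance is uniformly within $o(1)$ of a deterministic profile $F_\pm$, with probability $1-o(1)$.
2. $|F_+(1)-F_-(1)|\ge\Delta$, where $\Delta>0$ does not depend on $K$.
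3. The two laws of the data are at total variation distance at most $1/2$.

Lemma A.1 and the two-point bound then give excess risk at least $\Delta^2/(48B)-o(1)$. Since profiles are $B$-Lipschitz, it is enough to check the first property at each fixed $\theta$.

**Known frequencies.** Let $\pi$ be uniform. Draw the $K$ conditional laws independently from $\Pi_\pm$, defined by (13) with $k=p-1$. The first property is the law of large numbers. The second holds because $\tilde H$ is a polynomial of degree exactly $p$, so $[\tilde H]_p\ne0$.

Given a sequence of labels in which no group occurs $p$ times, the two laws of the data agree. Some group occurs at least $p$ times with probability at most $K\binom NpK^{-p}$. This is at most $1/2$ when $N\le K^{1-1/p}$, which gives the third property.

**Unknown frequencies.** Following the strategy of [26], we first construct two variables with many equal moments and different masses at zero. Let $J=\lceil\log_2K\rceil$ and $L=4J$. For $-L<i\le L$, put
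$$a_i=\frac{i\pi}L,\qquad x_i=L^2\sin^2(a_i/2),\qquad w_i=\Big(\frac{\sin(Ja_i/2)}{J\sin(a_i/2)}\Big)^4,\qquad w_0=1 .$$
The alternating sum over the points $a_i$ annihilates trigonometric polynomials of degree less than $L$. As functions of $a_i$, the weight $w_i$ has degree $2J-2$ and the node $x_i$ has degree one. Thus
$$\sum_i(-1)^iw_ix_i^n=0\qquad(0\le n\le2J).$$

For $i\ne0$ we have $x_i\ge i^2$ and $w_i\le256/x_i^2$. Hence $\sum_iw_i(1+x_i)\le C_0$ for an absolute constant $C_0$. The even and odd indices have the same total weight $Z\in[1,C_0]$.

Let $X^+$ equal $x_i$ with probability $w_i/Z$ for even $i$, and define $X^-$ in the same way from the odd $i$. Both take values in $\{0\}\cup[1,L^2]$. Their first $2J$ moments agree, their common mean is $\bar x\le C_0$, and
$$\Pr(X^+=0)=1/Z,\qquad\Pr(X^-=0)=0 .$$

Fix a small constant $\beta\in(0,1)$, to be chosen below. Draw $X_1,\dots,X_K$ as independent copies of $X^\pm$, and set
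$$\pi_g\propto X_g+\beta,\qquad\Pr(z=B\mid g)=\frac{X_g}{X_g+\beta}.$$

*The profiles.* Let $f_\theta(q)$ be the value of $e^{r/\lambda_1}$ for the loss $\theta z$ in a group with $\Pr(z=B)=q$. Define
$$e^{F_\pm(\theta)/\lambda_1}=\frac1{\bar x+\beta}\,\mathbb E\Big[(X^\pm+\beta)\,f_\theta\Big(\frac{X^\pm}{X^\pm+\beta}\Big)\Big].$$
These are the profiles of the populations size-biased by $X^\pm+\beta$. The profile of the instance is given by the corresponding ratio of two sample means. Their variances are $O(L^4/K)$, and the denominator is at least $\beta$. This proves the first property.

*The gap.* Write $f=f_1$. It equals $(1+(e^{B/\lambda_2}-1)q)^p$, or $e^{Bq/\lambda_1}$ if $\lambda_2=\infty$. Since $p\ne1$, it is strictly convex or strictly concave. Hence $\chi:=f(0)-f(1)+f'(1)\ne0$.

For $x\in\{0\}\cup[1,\infty)$, Taylor's theorem gives, uniformly in $x$,
$$(x+\beta)f\Big(\frac x{x+\beta}\Big)=(x+\beta)f(1)-\beta f'(1)+\beta\chi\,\mathbf 1\{x=0\}+O(\beta^2).$$
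Therefore
$$e^{F_+(1)/\lambda_1}-e^{F_-(1)/\lambda_1}=\frac{\beta\chi/Z+O(\beta^2)}{\bar x+\beta}.$$
A sufficiently small $\beta$, independent of $K$, gives the second property.

*The data.* Put $s=1/(32L)$. Consider the experiment in which the numbers of pairs $(g,B)$ and $(g,0)$ are independent Poisson variables with means $sX_g$ and $s\beta$. We have $sX_g\le J/8$. Expanding the Poisson probabilities in powers of the mean, and using the matched moments, bounds the total variation distance for one group by
$$\sum_{n>2J}\frac{(J/4)^n}{n!}\le\sum_{n>2J}(e/8)^n\le2^{-2J}\le K^{-2}.$$
For all $K$ groups the distance is at most $1/K$.

The total count is Poisson with mean at least $s\beta K$. It is therefore at least $s\beta K/2$ with probability $1-o(1)$, uniformly over instances. Given the total, the pairs in random order are i.i.d. from the instance. So for $N\le s\beta K/2$, the two laws of $N$ i.i.d. pairs are at distance $o(1)$. This proves the third property, and $s\beta K/2\asymp K/\log K$. ∎

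## B Limitations

We treat fixed fragilities. This is the subproblem that the outer searches over $(\lambda_1,\lambda_2)$ in [27] call, and we do not analyze those searches. The upper bounds assume bounded convex Lipschitz losses, and their constants can grow at least exponentially in $B/\lambda_i$.

In Theorem 3.3(c) with $\zeta\ge\sqrt2-1$, we determine the limiting error and the order of the group size needed for the rate $m^{-1/2}$, but not the exact rate at every $(m,k)$. Theorem 3.4 is sharp in $K$ but does not track the dependence on $\varepsilon$. We report no experiments.
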